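# OPTIMAL ERROR CONSTANTS AND SPARSE MINIMIZERS IN NONCONVEX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saab, Chartrand and Yılmaz [1] bounded the error of $\ell_p$ minimization, $0<p<1$, by a noise term plus a compressibility term, under a two-sided restricted isometry condition. We prove such a bound with an upper isometry estimate for pairs of columns only. In this setting we find the sharp hypothesis and the smallest constants in both terms. The compressibility constant is optimal for exact minimizers, and the noise constant is optimal for feasible points whose quasi-norm does not exceed that of the signal. We also show that for an $S$-sparse signal every minimizer has $O(S)$ nonzero entries, whatever the noise, which is false for $\ell_1$ minimization. When the isometry order is large enough, this gives the exact noise constant of the minimizers, $2/\sqrt{1-\delta}$.

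***Index Terms*—** Compressed Sensing, $\ell_p$ minimization, Restricted Isometry, Sharp Constants

## 1. INTRODUCTION

Compressed sensing seeks a sparse or nearly sparse signal $x\in\mathbb R^N$ from an observation

$$b=Ax+e,\qquad \|e\|_2\le\epsilon, \tag{1}$$

where $A\in\mathbb R^{M\times N}$. For $0<p<1$, a natural estimate is a global minimizer $x^*$ of

$$P_p^\epsilon:\quad \min_z\|z\|_p^p\ \text{ subject to }\ \|b-Az\|_2\le\epsilon. \tag{2}$$

Guarantees are usually stated through the restricted isometry constant $\delta_s$, the least $\delta$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $s$-sparse $v$. Throughout, $x_S$ is a best $S$-term approximation of $x$, and

$$q=2/p-1.$$

After the work of Candès, Romberg and Tao [3] for $p=1$ and of Chartrand [4] for $\epsilon=0$, Saab, Chartrand and Yılmaz proved the following. We quote $C^{(2)}$ from the journal version [2].

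**Theorem 1** [1, 2] *Let $k>1$, $kS\in\mathbb Z^+$, and*

$$1+\delta_{kS}<k^q(1-\delta_{(k+1)S}). \tag{3}$$

*Then $\|x^*-x\|_2\le C\epsilon$ for $S$-sparse $x$, and for arbitrary $x$*

$$\|x^*-x\|_2^p\le C^{(1)}\epsilon^p+C^{(2)}\frac{\|x-x_S\|_p^p}{S^{1-p/2}}. \tag{4}$$

*With $\alpha=1-\delta_{(k+1)S}$, $\gamma_0=\big(\frac{1+\delta_{kS}}{\alpha k^q}\big)^{p/2}$ and $\nu_0=(qk^q)^{-p/2}$, the constants are*

$$C=\frac{2\sqrt{1+\nu_0^{2/p}}}{\sqrt\alpha\,(1-\gamma_0)^{1/p}},\qquad C^{(1)}=\frac{2^p(1+\nu_0)}{\alpha^{p/2}(1-\gamma_0)},\qquad C^{(2)}=\frac{2(\gamma_0+\nu_0)}{1-\gamma_0}.$$

The authors of [1] set the goal of making these constants as small as possible. Their experiments show errors below the bound, and spurious components that are much more pronounced at $p=1$ than for small $p$.

Later work, e.g., [5, 6, 7], concentrated on the hypothesis. For instance, Song and Xia [6] need only $\delta_{(k+1)S}<(1+k^{-q})^{-1/2}$. At order $2S$, following Davies and Gribonval [9] and Cai and Zhang [10], the best condition is known.

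**Theorem 2** [8] *Let $\eta>0$ solve $\frac p2\eta^{2/p}+\eta=1-\frac p2$. If $\delta_{2S}<\eta/(2-p-\eta)$, then $\ell_p$ minimization recovers all $S$-sparse signals stably. No larger bound works for all $S$.*

These results use an upper isometry estimate of order comparable to $S$, and to our knowledge the optimal error constants have not been found for $p<1$. For $\ell_1$ methods, Oliveira [11] and Lecué and Mendelson [12] showed by random sparsification that a bound on the columns can replace the upper estimate. Sparsity of solutions is known for penalized problems whose penalty is large relative to the noise [13, 14].

Below we reduce the upper estimate in Theorem 1 to order two and determine the resulting optimal hypothesis and constants. We then prove that the minimizers of $P_p^\epsilon$ are sparse, with no margin required between $\epsilon$ and $\|e\|_2$.

## 2. SHARP RECOVERY GUARANTEES FOR $\ell_p$ MINIMIZATION

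Fix $0<p<1$ and $k\ge1$ with $kS\in\mathbb Z^+$, and put $s=(k+1)S$. We assume that, for some $0<\alpha<\beta$,

$$\|Av\|_2^2\ge\alpha\|v\|_2^2\ \ \text{if }\|v\|_0\le s,\qquad \|Av\|_2^2\le\beta\|v\|_2^2\ \ \text{if }\|v\|_0\le2. \tag{5}$$

One may take $\alpha=1-\delta_{(k+1)S}$ and $\beta=1+\delta_2$ (if these coincide, let $\beta\downarrow\alpha$ in the results). Define

$$\omega=\max_{\ell\ge k}\frac{\ell/k-1}{\ell^q+1},\qquad \lambda=\alpha-(\beta-\alpha)\omega, \tag{6}$$

and let $\ell_*>k$ attain the maximum. Our hypothesis is $\lambda>0$, that is, $\beta/\alpha<1+1/\omega$.

Call $z$ *admissible* if $\|b-Az\|_2\le\epsilon$ and $\|z\|_p\le\|x\|_p$. Every minimizer of $P_p^\epsilon$ is admissible, and this is the only property of $x^*$ used in the proof of Theorem 1.

**Theorem 3 (Sparse Case)** *Suppose that (5) holds with $\lambda>0$ and that $x$ is $S$-sparse. Then every admissible $z$ satisfies*

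$$\|z-x\|_2\le\frac{2\epsilon}{\sqrt\lambda}.$$

The general case needs one more constant. For $0\le y<1$ and $d>0$, let

$$L(y,d)=\begin{cases}\sqrt{k(1+d-y^2)}&\text{if }(k+1)y^2\ge1+d,\\ \sqrt{(k+1)(1+d)}-y&\text{otherwise,}\end{cases}$$

and set

$$f(y,d)=\frac{L(y,d)^{2-p}}{(1-y^2)^{1-p}}-y^p,\qquad d_0=\frac{\alpha}{\beta-\alpha},\qquad \xi=\min_{0\le y<1}f(y,d_0). \tag{7}$$

The minimum exists because $f(y,d_0)\to\infty$ as $y\to1$.

**Theorem 4 (General Case)** *Suppose that (5) holds with $\lambda>0$. Then $\xi>0$, and for arbitrary $x$ every admissible $z$ satisfies*

$$\|z-x\|_2^p\le\Big(\frac{2\epsilon}{\sqrt\lambda}\Big)^p+\frac2\xi\,\frac{\|x-x_S\|_p^p}{S^{1-p/2}}.$$

Thus passing to compressible signals costs nothing in the noise term. The next result uses minimality beyond admissibility.

**Theorem 5 (Sparsity of Minimizers)** *Suppose that (5) holds with $\lambda>0$ and that $x$ is $S$-sparse. Then every minimizer $x^*$ of $P_p^\epsilon$ has at most*

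$$n_0=2+\frac52\,(1-p)^{-2/(2-p)}\Big(\frac\beta\lambda\Big)^{1/q}S$$

*nonzero entries outside the support of $x$. If $n_0\le kS$, then*

$$\|x^*-x\|_2\le\frac{2\epsilon}{\sqrt\alpha}.$$

Finally, we state in what sense these bounds are optimal.

**Theorem 6 (Optimality)** *Fix $p$, a rational $k\ge1$, and $0<\alpha<\beta$. Let $S$ and the matrix $A$ satisfying (5) vary.*

*(a) If $\lambda<0$, recovery of an $S$-sparse signal can fail with $\epsilon=0$.*

*Now suppose that $\lambda>0$.*

*(b) The constant $2/\xi$ cannot be lowered, even for unique minimizers with $\epsilon=0$.*

*(c) The constant $2/\sqrt\lambda$ cannot be lowered for admissible points. If $\lambda(1+\ell_*^q)<\beta$, it cannot be lowered for minimizers either.*

*(d) If $p\le2/3$ and $\beta/\alpha\le1+k^q$, then $2/\sqrt\lambda$ remains optimal for admissible points when the upper bound in (5) is imposed on all vectors.*

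*(e) No noise constant below $2/\sqrt\alpha$ is valid for minimizers, even with that stronger upper bound. If $\beta>2\alpha$ and $c<(\beta/\alpha-1)^{1/q}$, then under (5) a minimizer can have more than $cS$ nonzero entries outside the support of an $S$-sparse signal.*

### Remarks

Theorems 3 and 4 contain Theorem 1 with smaller constants. Take $\alpha=1-\delta_{(k+1)S}$ and $\beta=1+\delta_2$, and put

$$\omega_p=\max_{t\ge1}\frac{t-1}{t^q}=\frac{(q-1)^{q-1}}{q^q}<\frac1q,\qquad \gamma=\Big(\frac{\omega_p(\beta-\alpha)}{\alpha k^q}\Big)^{p/2}.$$

Under (3) we have $\gamma<q^{-p/2}\gamma_0<1$. Since $\omega\le\omega_pk^{-q}$, it follows that $\lambda\ge\alpha(1-\gamma^{2/p})>\alpha(1-\gamma_0)^{2/p}$. Lemma 4 below gives $2/\xi\le2\gamma/(1-\gamma)$. Unlike $C^{(2)}$, this tends to zero with the isometry constants.

The new hypothesis also covers matrices with no useful upper estimate of order $S$. Appending a row with all entries equal to $\tau$ preserves $\alpha$ and adds at most $2\tau^2$ to $\beta$, but forces $1+\delta_{kS}\ge kS\tau^2$.

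Theorem 5 has no analogue for $p=1$. Take $A=I$, $x=(2,0,\dots,0)$, $e=(0,1,\dots,1)$ and $\epsilon=\|e\|_2$. The $\ell_1$ minimizer is the soft threshold of $b$ at level $\sqrt{1-1/N}$, which has $N$ nonzero entries. For $p<1$, the condition $n_0\le kS$ holds once $\beta/\alpha\le(c_pk)^q$ for a suitable $c_p>0$, so it has the same form as (3).

Two cases are left open. One is the boundary $\lambda=0$. The other is the exact noise constant of minimizers between the ranges of Theorem 5 and Theorem 6(c). There $\alpha\le\lambda+\beta\omega\le\lambda\ell_*/k$, so Theorem 3 is within a factor $\sqrt{\ell_*/k}$ of optimal. Stationarity in (6) gives $1-k/\ell_*=(1+\ell_*^{-q})/q$, so this factor tends to $1$ as $p\to0$.

## 3. PROOFS

We write a vector as an average of sparse vectors, as in [10, 11, 12]. The average is produced by the pivotal sampling of Deville and Tillé [15], which changes two coordinates at a time.

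**Lemma 1** *Assume (5). Let $w\in\mathbb R^N$ and $\theta>0$ be such that $m=\sum_i\min(1,|w_i|/\theta)$ is an integer, and put $V=\sum_{|w_i|<\theta}|w_i|(\theta-|w_i|)$. There is a random $m$-sparse vector $u$, supported in the support of $w$, with $\mathbb Eu=w$ and $\mathbb E\|A(u-w)\|_2^2\le\beta V$. Every realization satisfies*

$$\|u\|_2^2=\|w\|_2^2+V,\qquad \|u\|_p^p=\|w\|_p^p-\sum_{|w_i|<\theta}\big(|w_i|^p-|w_i|\theta^{p-1}\big).$$

**Proof.** Start from $u=w$, and call an entry fractional if $0<|u_i|<\theta$. Given two fractional entries, increase one magnitude and decrease the other by the same amount, keeping their signs, until one of them reaches $0$ or $\theta$. Choose between the two directions at random so that the step has mean zero.

Each step preserves $\sum_i\min(1,|u_i|/\theta)=m$ and reduces the number of fractional entries. Since $m$ is an integer, a single fractional entry cannot remain. The final $u$ therefore has $m$ nonzero entries. Of the initially fractional entries, exactly $\sum_{|w_i|<\theta}|w_i|/\theta$ end with magnitude $\theta$, and the others vanish. This gives both identities.

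The steps are $2$-sparse martingale differences. By their orthogonality and (5), $\mathbb E\|A(u-w)\|_2^2\le\beta\,\mathbb E\|u-w\|_2^2=\beta V$. ∎

Define

$$\phi_\theta(t)=\theta^2-(\theta-|t|)_+^2,\qquad \Delta(h)=\max_{\theta\ge0}\Big\{\sum_i\phi_\theta(h_i)-s\theta^2\Big\}.$$

The function $\Delta$ is nonnegative and homogeneous of degree two. (The quantity $\|h\|_2^2+\Delta(h)$ is the squared $s$-support norm of [16], although we do not use this fact.)

**Lemma 2** *Under (5), every $h$ satisfies $\|Ah\|_2^2\ge\alpha\|h\|_2^2-(\beta-\alpha)\Delta(h)$.*

**Proof.** This is clear if $h$ is $s$-sparse. Otherwise choose $\theta$ with $\sum_i\min(1,|h_i|/\theta)=s$ and apply Lemma 1 to $h$. Then $V=\sum_i\phi_\theta(h_i)-s\theta^2\le\Delta(h)$, and

$$\alpha(\|h\|_2^2+V)\le\mathbb E\|Au\|_2^2\le\|Ah\|_2^2+\beta V.\qquad∎$$

To compare $\Delta$ with the $\ell_p$ quasi-norm, define for $y,\Lambda\ge0$

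$$R(y,\Lambda)=\max_{\theta\ge0}\big\{y^2+2\theta\Lambda-k\theta^2-(\theta-y)_+^2\big\}=\begin{cases}y^2+\Lambda^2/k,&\Lambda\le ky,\\ (y+\Lambda)^2/(k+1),&\Lambda\ge ky.\end{cases} \tag{8}$$

The maximizers in the two cases are $\theta=\Lambda/k$ and $\theta=(y+\Lambda)/(k+1)$. The function $R$ is strictly increasing in $\Lambda$, is at most $y^2+\Lambda^2/k$, and satisfies $R(y,L(y,d))=1+d$. We also use Hölder's inequality in the form

$$\|w\|_1^{2-p}\le\|w\|_p^p\,\|w\|_2^{2-2p}. \tag{9}$$

**Lemma 3** *Let $\#T=S$, $h\ne0$ and $d=\Delta(h)/\|h\|_2^2>0$. Then for some $y\in[0,1)$,*

$$\|h_{T^c}\|_p^p-\|h_T\|_p^p\ge f(y,d)\,S^{1-p/2}\|h\|_2^p.$$

**Proof.** Normalize so that $\|h\|_2^2=S$, and let $\theta>0$ attain $\Delta(h)$. For $i\in T^c$ put $w_i=\min(|h_i|,\theta)$. Since $\Delta(h)>0$, we have $w\ne0$. Set

$$W^2=\|w\|_2^2/S,\qquad \Lambda=\|w\|_1/S,\qquad y=\sqrt{1-W^2}.$$

Then $\|h_T\|_2^2\le Sy^2$. Both $t\mapsto\phi_\theta(\sqrt t)$ and $t\mapsto t^{p/2}$ are concave and nondecreasing, so

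$$\sum_{i\in T}\phi_\theta(h_i)\le S\phi_\theta(y),\qquad \|h_T\|_p^p\le Sy^p.$$

Moreover $\sum_{i\in T^c}\phi_\theta(h_i)=S(2\theta\Lambda-W^2)$. Hence

$$1+d\le y^2+\phi_\theta(y)+2\theta\Lambda-(k+1)\theta^2\le R(y,\Lambda),$$

so $\Lambda\ge L(y,d)$. By (9), $\|h_{T^c}\|_p^p\ge\|w\|_p^p\ge S\Lambda^{2-p}W^{2p-2}$, and the claim follows. ∎

**Lemma 4** *For each $y\in[0,1)$, the function $f(y,\cdot)$ is strictly increasing, and:*

*(i) $f(y,\omega)\ge0$, and $f(y,d)\ge(dk^q/\omega_p)^{p/2}-1$ for all $d>0$.*

*(ii) If $\omega<d<d_0$ and $\rho=(d_0-d)/(d_0-\omega)$, then $f(y,d)\ge(1-\rho^{p/2})\,\xi$.*

**Proof.** Monotonicity is immediate from the definition of $L$.

(i) Put $W^2=1-y^2$ and $\ell=L(y,d)^2/W^2$. The definition of $f$ and the bound $R\le y^2+\Lambda^2/k$ give

$$f(y,d)=(\ell^qW^2)^{p/2}-y^p,\qquad d\le(\ell/k-1)W^2. \tag{10}$$

In particular $\ell>k$. If $f(y,d)<0$, then $W^2<1/(1+\ell^q)$, and (10) gives $d<\omega$. Thus $f(y,\omega)\ge0$. The second claim follows from (10) and $\ell/k-1\le\omega_p(\ell/k)^q$.

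(ii) The derivative of $L^2$ in $d$ equals $k$ in the first case of its definition. In the second it equals $(k+1)L/(L+y)$, with $L\ge ky$. It therefore always lies in $[k,k+1]$. Consequently $L(y,d)^2=\mu L(y,\omega)^2+(1-\mu)L(y,d_0)^2$, where

$$0\le\mu\le\frac{(k+1)\rho}{(k+1)\rho+k(1-\rho)}\le\frac{2\rho}{1+\rho}\le\sqrt\rho\le\rho^{p/2}.$$

Here we used $k\ge1$. As $f$ is concave in $L^2$, we get $f(y,d)\ge\mu f(y,\omega)+(1-\mu)f(y,d_0)$. By (i) and monotonicity, $f(y,\omega)\ge0$ and $f(y,d_0)\ge\xi\ge0$, which proves the claim. ∎

Note that $\lambda=(\beta-\alpha)(d_0-\omega)$. So $\lambda>0$ means $d_0>\omega$, and then $\xi>0$ by Lemma 4.

**Proof of Theorem 3.** Let $h=z-x\ne0$, let $T$ index the $S$ largest entries of $x$, and put $d=\Delta(h)/\|h\|_2^2$. For any $x$, admissibility and the subadditivity of $|\cdot|^p$ give, as in [1],

$$\|Ah\|_2\le2\epsilon,\qquad \|h_{T^c}\|_p^p-\|h_T\|_p^p\le2\|x-x_S\|_p^p. \tag{11}$$

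When $x$ is $S$-sparse, the last term vanishes, and Lemmas 3 and 4 exclude $d>\omega$. Lemma 2 now yields

$$\|Ah\|_2^2\ge\lambda\|h\|_2^2, \tag{12}$$

and the theorem follows from (11). ∎

**Proof of Theorem 4.** Keep this notation, and put $\rho=(d_0-d)/(d_0-\omega)$ and $\Sigma=\|x-x_S\|_p^p/S^{1-p/2}$. Lemmas 2 and 3 with (11) give

$$\lambda\rho\|h\|_2^2\le4\epsilon^2,\qquad f(y,d)\|h\|_2^p\le2\Sigma,$$

the second for some $y$ whenever $d>0$. If $d\le\omega$, then $\rho\ge1$ and the first inequality suffices. If $d\ge d_0$, then $f(y,d)\ge\xi$ and the second suffices. Otherwise, by Lemma 4(ii),

$$\|h\|_2^p=\rho^{p/2}\|h\|_2^p+(1-\rho^{p/2})\|h\|_2^p\le\Big(\frac{2\epsilon}{\sqrt\lambda}\Big)^p+\frac{2\Sigma}{\xi}.\qquad∎$$

**Proof of Theorem 5.** Let $T$ be the support of $x$ and $h=x^*-x$. Let $c_1\le\dots\le c_n$ be the nonzero magnitudes in $h_{T^c}$. Since $n_0>4$, we may assume $n\ge4$. Define

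$$m(\theta)=\sum_i\min(1,c_i/\theta),\qquad V(\theta)=\sum_{c_i<\theta}c_i(\theta-c_i),\qquad F(\theta)=\sum_{c_i<\theta}\frac{c_i^p-c_i\theta^{p-1}}{1-p}.$$

Choose $c_1<\theta_1<\dots<\theta_{n-1}$ with $m(\theta_j)=n-j$, and write $V_j=V(\theta_j)$ and $F_j=F(\theta_j)$. These numbers are positive. Put

$$B=\frac{S^{1-p/2}\|h\|_2^p}{1-p},\qquad D=\frac{\lambda\|h\|_2^2}{\beta}.$$

We first build a competitor. Moving from $x^*$ toward $x$ creates slack in the constraint, and we spend this slack on rounding. Let $u$ be given by Lemma 1 for $h_{T^c}$ and $\theta_j$, and set

$$t=\frac{V_j}{D+V_j},\qquad z'=x+(1-t)(h_T+u).$$

Then $\mathbb Ez'=tx+(1-t)x^*$. Both $x$ and $x^*$ are feasible, so Lemma 1 and (12) give

$$\mathbb E\|b-Az'\|_2^2\le\epsilon^2-t(1-t)\|Ah\|_2^2+(1-t)^2\beta V_j\le\epsilon^2.$$

Some realization of $z'$ is therefore feasible. Since $z'_T=x^*_T-th_T$, every realization satisfies

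$$\|z'\|_p^p\le\|x^*\|_p^p+t^p\|h_T\|_p^p-(1-p)F_j.$$

Minimality of $x^*$ and $\|h_T\|_p^p\le(1-p)B$ now imply

$$F_j\le B\min\{1,(V_j/D)^p\},\qquad 1\le j\le n-1. \tag{13}$$

Next we show that (13) limits $n$. For $\tau\in[0,1]$ we have $\tau^p-\tau\ge(1-p)\tau^p(1-\tau)$. Hence

$$F(\theta)\ge\sum_{c_i<\theta}c_i^p(1-c_i/\theta),\qquad\text{and so}\qquad V_j\le\theta_j^{2-p}F_j. \tag{14}$$

The functions $F$ and $m$ are continuous, and $F'=-\theta^pm'$ away from the points $c_i$. Integrating gives

$$F_{j+1}\ge F_j+\theta_j^p. \tag{15}$$

The weights $(1-c_i/\theta_1)_+$ sum to $1$, and those with $i\ge2$ sum to $c_1/\theta_1$. Thus

$$F_1\ge c_1^p,\qquad V_1\le2c_1\theta_1. \tag{16}$$

Rescale by setting $r_j^{2-p}=BD^{-p}F_j$ and $a_j=BD^{-p}\theta_j^p$. By (13) and (16), $a_1\ge2^{-p}>1/2$. By (15), $r_3^{2-p}\ge a_1+a_2\ge1$. By (13) and (14), $a_j\ge r_j^{1-p}$. So (15) gives $r_{j+1}^{2-p}\ge r_j^{2-p}(1+1/r_j)$, and for $3\le j\le n-2$,

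$$r_{j+1}\ge\sqrt{r_j^2+r_j}\ge r_j+\tfrac25.$$

Finally, $F_{n-1}\le B$ by (13), so

$$1+\tfrac25(n-4)\le r_{n-1}\le(B^2D^{-p})^{1/(2-p)}=(1-p)^{-2/(2-p)}(\beta/\lambda)^{1/q}S.$$

This gives $n\le n_0$. If $n_0\le kS$, then $h$ is $s$-sparse, and (5) gives $\alpha\|h\|_2^2\le4\epsilon^2$. ∎

**Proof of Theorem 6.** As in [9], we build matrices around a vector with few distinct magnitudes.

*The construction.* Fix $y\in[0,1)$ and a rational $\ell>0$. Put

$$W=\sqrt{1-y^2},\qquad a=W/\sqrt\ell,\qquad d=R(y,\ell a)-1.$$

Let $S\to\infty$ through integers with $kS,\ell S\in\mathbb Z$. Let $h$ equal $y$ on a set $T$ of size $S$ and $a$ on $T^c$, where $\#T^c=\ell S$. Then

$$\|h\|_2^2=S,\qquad \|h_T\|_p^p=Sy^p,\qquad \|h_{T^c}\|_p^p=S(\ell^qW^2)^{p/2}.$$

Let $\mathcal V$ be the plane of vectors constant on $T$ and on $T^c$. Take $\bar h\in\mathcal V$ orthogonal to $h$ with $\|\bar h\|_2^2=S$.

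Fix $\nu\ge0$ such that either $\nu=\alpha$ or $\nu>\alpha-(\beta-\alpha)d$. For $\beta'\in(\alpha,\beta)$, define a positive semidefinite matrix $G$ by

$$Gh=\nu h,\qquad G\bar h=\sqrt S\,\bar h,\qquad G=\beta'I\ \text{ on }\mathcal V^\perp.$$

We claim that $A=G^{1/2}$ satisfies (5) if $\beta'$ is close to $\beta$ and $S$ is then large.

The projection of a $2$-sparse unit vector $v$ onto $\mathcal V$ has squared norm $O(1/S)$. Thus $v^\top Gv\le\beta'+O(S^{-1/2})\le\beta$, which is the upper bound.

The lower bound is clear when $\nu=\alpha$. Otherwise, let $\theta$ attain (8) at $\Lambda=\ell a$, and let $g$ equal $\max(y,\theta)$ on $T$ and $\theta$ on $T^c$. In both cases of (8), $\langle g,h\rangle=S(1+d)$, and any $s$ entries of $g$ have squares summing to at most $S(1+d)$. Therefore

$$G_0=\beta'I-\frac{\beta'-\alpha}{S(1+d)}\,gg^\top \tag{17}$$

satisfies $v^\top G_0v\ge\alpha\|v\|_2^2$ for all $s$-sparse $v$. Also $h^\top G_0h/S=\alpha-(\beta'-\alpha)d<\nu$ for $\beta'$ close to $\beta$.

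The matrices $G$ and $G_0$ agree on $\mathcal V^\perp$. In the basis $h/\sqrt S,\bar h/\sqrt S$ of $\mathcal V$, the matrix of $G_0$ does not depend on $S$. So $G-G_0$ has a fixed positive first diagonal entry, fixed off-diagonal entries, and a second diagonal entry tending to infinity. Hence $G\succeq G_0$ for large $S$, proving the claim.

We call $\ell=\ell_*$, $W^2=1/(1+\ell_*^q)$ the *critical parameters*. There $y^2=\ell^qW^2$ and $\ell a=\sqrt\ell\,W\le ky$, so $d=\omega$.

*(a)* Here $d_0<\omega$. Choose parameters near the critical ones with $y^2>\ell^qW^2$ and $d>d_0$, and take $\nu=0$. The $S$-sparse vector $-h_T$ has the same measurements as $h_{T^c}$ and a larger quasi-norm.

*(b)* Let $y$ attain the minimum in (7). Take $\ell$ slightly above $L(y,d_0)^2/W^2$, so that $d$ is slightly above $d_0$, and take $\nu=0$. The kernel of $A$ is spanned by $h$, and $\|h_{T^c}\|_p^p-\|h_T\|_p^p=Sf(y,d)>0$.

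Let $U\subset T^c$ be a smallest set with $2\|h_U\|_p^p>Sf(y,d)$. Put $x=-h_{T\cup U}$, $z=x+h$ and $b=Ax$. Then $\|z\|_p<\|x\|_p$, and for $t\ne1$,

$$\|x+th\|_p^p=|1-t|^p\|x\|_p^p+|t|^p\|z\|_p^p>\|z\|_p^p.$$

So $z$ is the unique minimizer. Since $\|x-x_S\|_p^p\le\|h_U\|_p^p\le Sf(y,d)/2+a^p$, any valid constant is at least $S/(Sf(y,d)/2+a^p)$. Let $S\to\infty$ and then $d\downarrow d_0$.

*(c)* Choose parameters near the critical ones with $y^2>\ell^qW^2$. Then $\nu$ can be taken arbitrarily close to $\lambda$. Set

$$x=-h_T,\qquad z=h_{T^c},\qquad b=\tfrac12A(x+z),\qquad \epsilon=\tfrac12\|Ah\|_2. \tag{18}$$

The point $z$ is admissible and $\|z-x\|_2=2\epsilon/\sqrt\nu$. This proves the first claim.

If $\lambda(1+\ell_*^q)<\beta$, we can also arrange $\nu\le\beta'W^2$. Let $x^*$ be a minimizer, and write $x^*-x=th+t'\bar h+v$ with $v\in\mathcal V^\perp$. Feasibility reads

$$S^{3/2}t'^2+\beta'\|v\|_2^2\le\nu S\,t(1-t).$$

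Thus $0\le t\le1$, $t'=o(1)$ and $\|v\|_2^2\le SW^2t(1-t)$.

The vector $v$ has mean zero on each of $T$ and $T^c$. On $T^c$, the entries of $x^*/a$ therefore have mean $t+o(1)$ and mean square at most $t+o(1)$. On $T$, since $W\le y$, the entries of $-x^*/y$ have mean $1-t+o(1)$ and mean square at most $1-t+o(1)$. Applying (9) on each set gives

$$\|x^*\|_p^p\ge t\|z\|_p^p+(1-t)\|x\|_p^p-o(S).$$

But $\|x^*\|_p\le\|z\|_p$, and $\|x\|_p^p-\|z\|_p^p$ is a fixed positive multiple of $S$. Hence $t\to1$, and $\|x^*-x\|_2\ge t\|h\|_2=(1-o(1))\,2\epsilon/\sqrt\nu$.

*(d)* Take $\ell>k$ near $\ell_*$ and $W^2=1/(1+\ell^q)$, so that $d=(\ell/k-1)W^2$ is near $\omega$. Use (17) with $\beta'=\beta$. Here $\|g\|_2^2=S(1+d+\ell d/k)$. Since $q\ge2$,

$$\ell d/k\le(\ell/k)^2\ell^{-q}\le k^{-q}\le\alpha/(\beta-\alpha).$$

It follows that $(\beta-\alpha)\|g\|_2^2\le\beta S(1+d)$, so $0\preceq G_0\preceq\beta I$. With $A=G_0^{1/2}$ in (18), the admissible point $z$ has error $2\epsilon/\sqrt{\alpha-(\beta-\alpha)d}$.

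*(e)* Take $A=\sqrt\alpha\,I$, a nonzero $S$-sparse $x$, $b=Ax/2$ and $\epsilon=\|b\|_2$. The minimizer is $0$, with error $2\epsilon/\sqrt\alpha$.

For the second claim, take $\nu=\alpha$, a rational $\ell\ge1$ with $c<\ell<(\beta/\alpha-1)^{1/q}$, and $W^2$ slightly below $1/(1+\ell^q)$. Then $\nu\le\beta'W^2$ for $\beta'$ near $\beta$, and the argument in (c) gives $t\to1$. By the Cauchy–Schwarz inequality, $x^*$ has $(1-o(1))\ell S$ nonzero entries on $T^c$.

Every example can be made underdetermined. Take its direct sum with an $(N'-1)\times N'$ matrix whose Gram matrix is $\beta(I-\mathbf 1\mathbf 1^\top/N')$, where $N'\ge s\beta/(\beta-\alpha)$, and pad $x$ and $b$ with zeros. ∎

## 4. NUMERICAL COMPARISON

We evaluate the formulas at $p=1/2$ and $k=3$, where $\ell_*\approx4.524$ and $1/\omega\approx184.2$. Condition (3) allows a ratio of isometry bounds up to $27$, while $\lambda>0$ allows about $185.2$. The table makes the choice least favorable to our results, $\delta_2=\delta_{3S}=\delta_{4S}=\delta$. All values are rounded.

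| $\delta$ | $C$ (Theorem 1) | $2/\sqrt\lambda$ (Theorem 3) | lower bound $2/\sqrt\alpha$ | $C^{(2)}$ (Theorem 1) | $2/\xi$ (Theorem 4) |
|---|---|---|---|---|---|
| 0.2 | 8.50 | 2.239 | 2.236 | 3.18 | 0.39 |
| 0.5 | 15.9 | 2.844 | 2.828 | 4.31 | 0.85 |
| 0.9 | 900 | 6.658 | 6.325 | 29.7 | 2.46 |

With this choice, Theorem 1 applies for $\delta$ up to about $0.929$, the result of [6] up to $0.982$, and Theorems 3 and 4 up to $0.989$.

At $k=1$ and $p=1/2$, Theorem 2 allows $\delta_{2S}$ up to about $0.858$. Our hypothesis allows about $0.88$ when $\delta_2\le0.1$, but only about $0.81$ when $\delta_2=\delta_{2S}$. Thus neither of these two hypotheses contains the other.
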